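\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\epsilon}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wone}{\mathrm{W[1]}}
\newcommand{\WP}{\mathrm{W[P]}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cp}{cp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
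\newtheorem{hypothesis}[theorem]{Hypothesis}

\title{The Optimal Exponent of Adversarially Robust\\ Proper Learning of Halfspaces, Assuming $\FPT\neq\Wone$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, the exponent in the running time of proper agnostic learning of halfspaces under $L_p$ perturbations. Suppose that the learner competes with radius $\gamma$, must be robust at radius $(1-\nu)\gamma$, and may lose a factor $1+\delta$ in the error. Assuming the randomized form of $\FPT\neq\Wone$, the exponent is $\Theta(p\log(2+1/\delta)/(\nu\gamma^2))$ for $2\le p<\infty$ and $\Theta(\log d\cdot\log(2+1/\delta)/(\nu^2\gamma^2))$ for $p=\infty$.

Diakonikolas, Kane and Manurangsi had excluded time $d^{o(1/\gamma^2)}\poly(1/\eps)$ for $p=\infty$, for small $\nu$ and ratios below $2$. They assumed Gap-ETH, which has since been refuted. Our lower bound restores their conclusion and extends it to every constant ratio, even when the output need not be robust at all.
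\end{abstract}

\section{Introduction}

A classifier is adversarially robust if small perturbations of its input do not make it err. Halfspaces are the most basic class for which one can ask how long it takes to find such a classifier from noisy data. This paper answers that question for proper learners in the distribution-independent agnostic model.

We use the terminology of Diakonikolas, Kane and Manurangsi~\cite{DKM20}. Let $2\le p\le\infty$ and $1/p+1/q=1$. Let $\bB_p^d$ be the unit $L_p$ ball of $\R^d$, where $d\geq 2$, and put $\sgn(0)=1$. For a distribution $\cD$ on $\bB_p^d\times\{\pm1\}$, define
\[
\err_\gamma^\cD(\bw)=\Pr_{(\bx,y)\sim\cD}[\sgn(\ip{\bw}{\bx}-y\gamma)\ne y],
\qquad
\opt_\gamma^\cD=\inf_{\bw\in\bB_q^d}\err_\gamma^\cD(\bw).
\]
When $\|\bw\|_q=1$, the first quantity is the risk of the halfspace $\sgn(\ip{\bw}{\cdot})$ against perturbations of $L_p$ norm at most $\gamma$. A \emph{proper $\nu$-robust $\alpha$-agnostic learner} for $L_p$-$\gamma$-margin halfspaces receives $\gamma,\eps\in(0,1)$ and i.i.d.\ samples from $\cD$. With probability at least $2/3$, it must output $\bw\in\bB_q^d$ with
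\[
\err^\cD_{(1-\nu)\gamma}(\bw)\le\alpha\cdot\opt_\gamma^\cD+\eps .
\]
We write $\alpha=1+\delta$. The task is easiest at $\nu=1$, where only the misclassification error of the output counts.

The learners of~\cite{DKM20} take time $(1/\delta)^{O(p/(\nu^2\gamma^2))}\poly(d/\eps)$ for $p<\infty$ and $d^{O(\log(1/\delta)/(\nu^2\gamma^2))}\poly(1/\eps)$ for $p=\infty$. For $p=\infty$, the same paper excludes time $f(1/\gamma)\,d^{o(1/\gamma^2)}\poly(1/\eps)$ when $\alpha<2$ and $\nu$ is a small constant, assuming the Gap Exponential Time Hypothesis (Gap-ETH). It asks three questions about this lower bound: whether it extends to $\nu=1$, whether it extends to every constant $\alpha$, and whether the assumption can be weakened to ETH.

The choice of assumption has since become essential. In October 2026, preprints by OpenAI~\cite{Ope26} and by Anthropic gave $2^{o(n)}$-time algorithms for 3SAT; see~\cite{MBD26} for an account. These refute both ETH and Gap-ETH, so neither hypothesis now gives evidence that the exponent $1/\gamma^2$ is needed. (Our proofs do not use these algorithms.)

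\subsection{Our Contributions}

Logarithms are binary, and the fixed parameters $p,\nu,\delta$ are rational (or $p=\infty$). Our bounds are stated in terms of
\[
\Lambda=\log(2+1/\delta)\cdot
\begin{cases}
p/(\nu\gamma^2)&\text{if }p<\infty,\\
(\log d)/(\nu^2\gamma^2)&\text{if }p=\infty.
\end{cases}
\]
We first remove a factor $1/\nu$ from the exponent of~\cite{DKM20} for every finite $p$.

\begin{theorem}[Robust Learning Algorithm]\label{thm:alg}
For all $p\in[2,\infty]$, $\nu\in(0,1]$ and $\delta>0$, there is a proper $\nu$-robust $(1+\delta)$-agnostic learner for $L_p$-$\gamma$-margin halfspaces with running time $2^{O(\Lambda)}\poly(d/\eps)$. It uses $O(p/(\eps\nu\gamma)^2)$ samples if $p<\infty$ and $O(\log d/(\eps\nu\gamma)^2)$ samples if $p=\infty$. All implied constants are absolute.
\end{theorem}

The new range here is $2<p<\infty$. The case $p=\infty$ is from~\cite{DKM20}, and for $p=2$ this exponent appears in the work of Ding and Xu on support vector machines with outliers~\cite{DX15}.

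Our main result is that $\Lambda$ is the right exponent in all of its parameters simultaneously. The only assumption is that $k$-Clique is not fixed-parameter tractable by randomized algorithms (Hypothesis~\ref{hyp}). We assume no gap, and no particular rate of growth for the exponent of $k$-Clique.

\begin{theorem}[Tight Running Time Lower Bound]\label{thm:main}
Assume Hypothesis~\ref{hyp}. For all $\alpha_0\ge2$ and $b\ge1$ there is $c>0$ such that the following holds for every $p\in[2,\infty]$, $\nu\in(0,1]$ and $\delta\in(0,\alpha_0-1]$. No proper $\nu$-robust $(1+\delta)$-agnostic learner for $L_p$-$\gamma$-margin halfspaces runs in time
\[
2^{c\Lambda}\cdot\poly(d)\cdot\eps^{-b}.
\]
For $p=\infty$ this remains true with an additional factor $f(1/\gamma)$, for any function $f$. The learner, the polynomial and $f$ may depend on $p,\nu,\delta$.
\end{theorem}

The constant $c$ does not depend on $p$, $\nu$ or $\delta$. Hence the factors $p$ and $\log(1/\delta)$ are necessary, and the exponent grows as $1/\nu$ for finite $p$ but as $1/\nu^2$ for $p=\infty$. Setting $\nu=1$ answers the three questions of~\cite{DKM20} together.

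\begin{corollary}\label{cor}
Assume Hypothesis~\ref{hyp}, and let $\alpha>1$ be any constant. No proper learner achieves misclassification error $\alpha\cdot\opt_\gamma^\cD+\eps$ in time $f(1/\gamma)\,d^{o(1/\gamma^2)}\poly(1/\eps)$ for $p=\infty$, or in time $2^{o(1/\gamma^2)}\poly(d/\eps)$ for a fixed $p\in[2,\infty)$.
\end{corollary}

Some assumption from parameterized complexity is unavoidable: the conclusion of Theorem~\ref{thm:main} itself implies $\FPT\ne\WP$ (Appendix~\ref{app}).

\subsection{Related Work}

Besides~\cite{DKM20}, the closest work is~\cite{DKM19}, which treats $p=2$. For every constant $\alpha$, it gives a lower bound of $2^{(1/\gamma)^{2-o(1)}}$ under ETH, which becomes tight under Gap-ETH. It also reduces $k$-Clique to the case $\alpha=1$. Our two kinds of soft tests are modeled on that reduction and on the one of Arora, Babai, Stern and Sweedyk~\cite{ABSS97}.

Many consequences of ETH can be recovered from the Satisfiability Hypothesis, but only with a small power lost in the exponent~\cite{MBD26}. We take the idea of deriving a tight exponential lower bound from $\FPT\neq\Wone$ from Kundu, Panolan, Saurabh, Xue and Zehavi~\cite{KPS26}, who do so for the exact problems Connected Vertex Cover and Min-Weight 3SAT; see also~\cite{Mol26}. The underlying connection between subexponential time and fixed-parameter tractability goes back to~\cite{ADF95}.

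Several tools in our reduction are borrowed. Vector-valued Hadamard encodings of cliques were used by Lin~\cite{Lin21}, and the hardness of satisfying a parameterized constraint system with short lists was shown in~\cite{GRS24}. Selecting a member of a list by its value at one point is a device from local list decoding~\cite{STV01}. Our embedding is a variant of a random access code~\cite{ANTV02}, built from the fourth moment method~\cite{Ber97} and a Riesz product.

Theorem~\ref{thm:alg} combines the online-to-agnostic conversion of~\cite{DKM20} with the $p$-norm Perceptron~\cite{GLS01}, run with Frank--Wolfe step sizes. In the Euclidean case, the $1/\nu$ rate of such methods is known from coresets for polytope distance~\cite{GJ09}, and it underlies~\cite{DX15}; see also~\cite[Section 10]{Din20}.

\subsection{Organization}

Section~\ref{sec:alg} proves Theorem~\ref{thm:alg}. Section~\ref{sec:bg} states the hypothesis and three standard tools, and Section~\ref{sec:lb} proves Theorem~\ref{thm:main}. Open problems are in Section~\ref{sec:open}.

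\section{Upper Bound: A Weighted $p$-Norm Perceptron}\label{sec:alg}

An online learner maintains a hypothesis $\bw\in\bB_q^d$. It has \emph{mistake bound $M$ with margin gap $(\gamma,\gamma')$} if it makes at most $M$ errors at margin $\gamma'$ on every sequence of examples that some $\bw^*\in\bB_q^d$ classifies correctly at margin $\gamma$. For the gap $(\gamma,(1-\nu)\gamma)$, Gentile~\cite{Gen01} obtains $M=O(p/(\nu\gamma)^2)$ if $p<\infty$ and $M=O(\log d/(\nu\gamma)^2)$ if $p=\infty$, in polynomial time. We improve the first of these bounds.

\begin{lemma}\label{lem:online}
For $2\le p<\infty$, there is a polynomial time online learner with margin gap $(\gamma,(1-\nu)\gamma)$ and mistake bound $4(p-1)/(\nu\gamma^2)$.
\end{lemma}

\begin{proof}
Let $(\bx_t,y_t)$ be the example on which the $t$-th mistake occurs, and put $\bv_t=\sum_{i\le t}i\,y_i\bx_i$. The initial hypothesis is $\mathbf 0$. After $t\geq1$ mistakes, the hypothesis $\bw_t$ is the gradient of $\|\cdot\|_p$ at $\bv_t$, which has unit $L_q$ norm. It is well defined because
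\begin{equation}\label{eq:low}
\|\bv_t\|_p\ge\ip{\bw^*}{\bv_t}\ge\gamma\,t(t+1)/2 .
\end{equation}
Let $t\ge2$. The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-smooth with respect to $\|\cdot\|_p$ (see, e.g.,~\cite{GLS01,Gen01}), and $\ip{\bw_{t-1}}{y_t\bx_t}\le(1-\nu)\gamma$. Therefore
\[
\|\bv_t\|_p^2\le\|\bv_{t-1}\|_p^2+2t(1-\nu)\gamma\|\bv_{t-1}\|_p+(p-1)t^2 .
\]
Using $2\|\bv_t\|_p\|\bv_{t-1}\|_p\le\|\bv_t\|_p^2+\|\bv_{t-1}\|_p^2$ and then~\eqref{eq:low}, we get
\[
\|\bv_t\|_p-\|\bv_{t-1}\|_p\le t(1-\nu)\gamma+\frac{(p-1)t^2}{2\|\bv_{t-1}\|_p}\le t(1-\nu)\gamma+\frac{2(p-1)}{\gamma}.
\]
The final bound also holds for $t=1$, since $\|\bv_1\|_p\le1$. Summing and comparing with~\eqref{eq:low} gives $\nu\gamma\, t(t+1)/2\le2t(p-1)/\gamma$, as required.
\end{proof}

Exact arithmetic is not needed: computing the hypotheses to $L_q$ accuracy $\nu\gamma/2$ at most doubles this bound.

The next proposition is the conversion of~\cite{DKM20}, rephrased as a search over short strings so that we can reuse it in Appendix~\ref{app}. A superscript $S$ refers to the uniform distribution on a sample $S$.

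\begin{proposition}\label{prop:conv}
Suppose that a polynomial time online learner has integer mistake bound $M\geq1$ with margin gap $(\gamma,\gamma')$. Given $S$ and $\delta\in(0,1]$, one can construct in randomized time $\poly(|S|,d,M,1/\delta)$ a circuit $\Phi:\{0,1\}^N\to\bB_q^d$, with $N=O(M\log(2+1/\delta))$, such that with probability at least $0.9$ some output $\bw$ of $\Phi$ has $\err^S_{\gamma'}(\bw)\le(1+\delta)\opt^S_\gamma$.
\end{proposition}

\begin{proof}
Let $\pi_{i,j}$, for $i\in[M]$ and $j\ge1$, be independent random orderings of $S$. An input to $\Phi$ encodes a sequence of at most $M$ positive integers $j_1,j_2,\dots$ with sum at most $20M/\delta$, which takes $O(M\log(2+1/\delta))$ bits. In round $i$, the circuit feeds the online learner the first example in $\pi_{i,j_i}$ on which the current hypothesis errs at margin $\gamma'$, if there is one. It outputs the last hypothesis. Only the orderings with $j\le20M/\delta$ need to be drawn.

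Fix an optimal $\bw^*$ for $S$, and call an example clean if $\bw^*$ classifies it correctly at margin $\gamma$. While the current error exceeds $(1+\delta)\opt_\gamma^S$, at least a $\delta/(1+\delta)\ge\delta/2$ fraction of the current mistakes are clean. In that case let $j_i$ be the least index that produces a clean example; its conditional expectation is at most $2/\delta$. By the mistake bound, this process stops after at most $M$ rounds. By Markov's inequality, $\sum_ij_i\le20M/\delta$ with probability at least $0.9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We may assume $\delta\le1$. Draw a sample $S$ of the stated size. Apply Proposition~\ref{prop:conv} with $\gamma'=(1-\nu/2)\gamma$, using Lemma~\ref{lem:online} if $p<\infty$ and Gentile's learner if $p=\infty$. Then $N=O(\Lambda)$. Evaluate $\Phi$ on every input and return the output with the least $\err^S_{\gamma'}$.

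The linear functions $\ip{\bw}{\cdot}$ with $\bw\in\bB_q^d$ have Rademacher complexity $O(\sqrt{p/|S|})$ on $\bB_p^d$, or $O(\sqrt{\log d/|S|})$ if $p=\infty$~\cite{KST08}. Apply the resulting uniform convergence bound to the ramp loss between $(1-\nu)\gamma$ and $\gamma'$, and apply Hoeffding's inequality to a nearly optimal vector. With probability at least $0.9$, we obtain both
\[
\err^\cD_{(1-\nu)\gamma}(\bw)\le\err^S_{\gamma'}(\bw)+\eps/2\ \text{ for all }\bw\in\bB_q^d,
\qquad
\opt^S_\gamma\le\opt^\cD_\gamma+\eps/4 .
\]
Together with Proposition~\ref{prop:conv}, these give the error guarantee with probability at least $0.8$.
\end{proof}

\section{Background for the Hardness Result}\label{sec:bg}

A \emph{word} on a finite set $I$ of \emph{slots} is a map $\phi:I\to[L]$. Its indicator $\be_\phi\in\{0,1\}^{I\times[L]}$ has a one at $(i,j)$ exactly when $\phi(i)=j$. The \emph{collision probability} of a distribution $\mu$ is $\cp(\mu)=\sum_\sigma\mu(\sigma)^2$. Expectations over finite sets are uniform unless stated otherwise.

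\subsection{Hardness of Clique}

\begin{hypothesis}[Randomized $\FPT\ne\Wone$]\label{hyp}
For every constant $B$ there is $k\ge4$ such that no bounded-error randomized algorithm decides in time $O(n^B)$ whether an $n$-vertex graph has a $k$-clique.
\end{hypothesis}

This is the form of $\FPT\ne\Wone$ in which the algorithm may be randomized and may depend on $k$; see~\cite{FG06} for background. Our reduction is uniform in $k$. Thus, when $f$ and the $o(\cdot)$ bounds in Corollary~\ref{cor} are computable, it suffices there to exclude a single randomized algorithm with running time $g(k)n^{O(1)}$ for computable $g$.

\subsection{Codes over Large Alphabets}

We need the following form of the Gilbert--Varshamov bound.

\begin{lemma}\label{lem:code}
Let $0<\rho<1$, $L\ge9/\rho^2$, $|\Sigma|\geq 2$ and $m=\lceil2\log|\Sigma|/(\rho\log L)\rceil$. In time $\poly(L^m)$ one can construct a map $C:\Sigma\to[L]^m$ under which distinct elements have images that agree in at most $\rho m$ positions.
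\end{lemma}

\begin{proof}
Let $j=\lceil\rho m\rceil$. The number of words that agree with a given word in at least $j$ positions is at most
$\binom mjL^{m-j}\le L^m(e/(\rho L))^j\le L^{m-j/2}\le L^m/|\Sigma|$.
So $|\Sigma|$ codewords can be chosen greedily.
\end{proof}

\subsection{Describing a Convex Hull by Few Inequalities}

The next lemma is an application of Maurey's sampling argument~\cite{Pis81}.

\begin{lemma}\label{lem:hull}
Let $L\ge7$, let $1/\eta$ be a positive integer, and put $R=|I|/\eta^2$. Let $\cN(I)$ be the set of all averages of $R$ signed standard basis vectors of $\R^{I\times[L]}$, with repetitions allowed. Then $|\cN(I)|\le L^{2R}$.

Moreover, let $W$ be a nonempty set of words on $I$, and put $h(\ba)=\max_{\phi\in W}\ip{\ba}{\be_\phi}$. If $\ip{\ba}{\bz}\le h(\ba)+\eta$ for all $\ba\in\cN(I)$, then $\bz$ is within $L_\infty$ distance $2\eta$ of the convex hull of $\{\be_\phi:\phi\in W\}$.
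\end{lemma}

\begin{proof}
We have $|\cN(I)|\le\binom{2|I|L+R}{R}\le(e(2L+1))^R\le L^{2R}$.

Now let $\|\ba\|_1=1$. Draw $R$ coordinates independently with probabilities $|a_{i,j}|$, and let $\ba'\in\cN(I)$ be the average of the corresponding basis vectors, signed as in $\ba$. Then $\E\,\ba'=\ba$, and $a'_{i,j}$ has variance at most $|a_{i,j}|/R$. Writing $\ba_i\in\R^L$ for the part of $\ba$ in slot $i$, we obtain
\[
\E\,h(\ba')-h(\ba)\le\sum_{i\in I}\E\|\ba'_i-\ba_i\|_2\le\sum_{i\in I}\sqrt{\|\ba_i\|_1/R}\le\sqrt{|I|/R}=\eta .
\]
Hence $\ip{\ba}{\bz}=\E\ip{\ba'}{\bz}\le h(\ba)+2\eta$. No hyperplane therefore separates $\bz$ from the $2\eta$-neighborhood of the hull.
\end{proof}

\subsection{The Fourth Moment Method}

\begin{lemma}\label{lem:four}
For every integer $D\ge2$, one can construct in time $\poly(D)$ a set $J$ with $|J|\le(2D)^4$ and a map $H:J\to\{\pm1\}^D$ with the following property. Every vector in $\R^D$ of Euclidean norm at most $1/\sqrt3$ equals $\E_{r\in J}[\psi(r)H(r)]$ for some $\psi:J\to[-1,1]$.
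\end{lemma}

\begin{proof}
Choose $H$ so that its coordinates are $4$-wise independent uniform signs. For example, evaluate a random polynomial of degree at most three at $D$ points of a binary field of size less than $2D$, and keep one bit of each value. For a unit vector $\bv$, the variable $X=\ip{H(r)}{\bv}$ has $\E X^2=1$ and $\E X^4\le3$. H\"older's inequality gives $\E|X|\ge1/\sqrt3$. The vectors $\E[\psi H]$ form a compact convex set whose support function at $\bv$ is $\E|X|$, so this set contains the ball of radius $1/\sqrt3$.
\end{proof}

\section{Tight Running Time Lower Bound}\label{sec:lb}

Theorem~\ref{thm:main} follows from the reduction below. What matters in its statement is that $B_0$ does not depend on $k$, and that $A$ does not depend on $p,\nu,\delta$.

\begin{theorem}[Hardness Reduction]\label{thm:red}
For all integers $\alpha_0\ge2$ and $k\ge4$ there are constants $B_0=B_0(\alpha_0)$ and $A=A(\alpha_0,k)$ with the following property. Fix $p\in[2,\infty]$, $\nu\in(0,1]$, $\delta\in(0,\alpha_0-1]$ and $\zeta\in(0,1/2]$. There is an $O(n^{B_0})$-time algorithm that takes an $n$-vertex graph $G$ containing a triangle, with $n$ sufficiently large, and outputs $d,\gamma^*,\eps^*$ and an explicitly listed distribution $\cD$ on $\bB_p^d\times\{\pm1\}$ such that:
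\begin{itemize}
\item (Completeness) If $G$ has a $k$-clique, then $\opt^\cD_{\gamma^*}\le\eps^*$.
\item (Soundness) If $G$ has no $k$-clique, then $\opt^\cD_{(1-\nu)\gamma^*}\ge(1+2\delta)\eps^*$.
\item (Exponent Bound) At $\gamma=\gamma^*$ we have $\Lambda\le A\log n$.
\item (Dimension and Margin) $d\le n^\zeta$ and $\gamma^*\le\zeta$. If $p=\infty$, then $\gamma^*$ does not depend on $G$ or $n$.
\item (Error Bound) $\eps^*=\Omega(n^{-B_0})$.
\end{itemize}
The constants in $O(\cdot)$ and $\Omega(\cdot)$, and the threshold for $n$, may depend on all the fixed parameters.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may take $\alpha_0$ to be an integer. Let $B$ be sufficiently large in terms of $B_0$ and $b$. Let $k$ be given by Hypothesis~\ref{hyp} for this $B$, and put $c=1/A(\alpha_0,k)$.

Suppose that for some $p,\nu,\delta$ there is a learner with the stated running time, in which the polynomial in $d$ has degree at most $b'\ge2$. We decide $k$-Clique as follows. Small graphs and triangle-free graphs are handled in time $O(n^3)$. Otherwise, apply Theorem~\ref{thm:red} with $\zeta=1/b'$, and run the learner on $\cD$ with $\gamma=\gamma^*$ and $\eps=\delta\eps^*/2$. Compute the error of its output $\bw$, and accept if
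\[
\err^\cD_{(1-\nu)\gamma^*}(\bw)<(1+2\delta)\eps^* .
\]
By completeness and soundness, this answer is correct whenever the learner succeeds.

We have $2^{c\Lambda}\le n$, $d^{b'}\le n$ and $\eps^{-b}=O(n^{bB_0})$. If $p=\infty$, then $f(1/\gamma^*)$ is a constant. So the learner takes $O(n^{bB_0+2})$ steps. Supplying its samples and evaluating its output take time polynomial, of absolute degree, in this bound and in the size of the list describing $\cD$. The total time is $O(n^B)$, which contradicts the choice of $k$.
\end{proof}

The rest of the section proves Theorem~\ref{thm:red}.

\subsection{Overview of Techniques}

\paragraph{Previous Results.}
The reduction of~\cite{DKM20} starts from Label Cover with $k$ vertices and gives every label its own coordinate. The dimension is then comparable to the instance size $n$, and $\gamma\approx1/\sqrt k$. A faster learner yields only an $n^{o(k)}$-time algorithm, so one must assume a tight lower bound for a gap problem. In addition, the intended solution fails the main test at least half of the time, which limits the ratio to $2$.

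\paragraph{Our Approach: Storing the Graph in the Examples.}
We use only $n^{\zeta}$ coordinates and let the $n^{O(1)}$ examples describe the graph. A clique is encoded as a word with $s=O_k(\log n/\log L)$ slots over an alphabet of size $L$, where $L\approx1/\delta$ for small $\delta$. The learning problem will have $\Lambda=O(s\log L)$. If $c$ is small enough, then $2^{c\Lambda}\le n$, however quickly the length of the encoding grows with $k$. The exponent in the number of examples, on the other hand, must not grow with $k$.

The word comes from a Hadamard code over a field of constant size, concatenated with the code of Lemma~\ref{lem:code}. \emph{Hard tests} force a solution to look, on every affine plane, like a mixture of locally valid encodings. A plane carries only $O(\log n)$ bits, so polynomially many tests suffice. \emph{Soft tests} force these mixtures to have constant collision probability on average. This is much weaker than being close to a single encoding. Nevertheless, we show that conditioning on the value at one suitable point selects a single encoding on every plane through that point, and that the selected encodings agree. The argument takes no union bound over the planes, so its constants are independent of $k$.

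Finally, we turn tests into examples. We split the slots into $g$ groups of size $K$ and let all groups share the same weight budget, by means of a product density on $\{\pm1\}^g$. The dimension grows as $2^g$, but the margin shrinks only as $1/\sqrt K$. This is the source of the factors $p$ and $\log d$.

\subsection{The Reduction}

We begin with the embedding just described.

\begin{lemma}[Embedding]\label{lem:embed}
Let $g,K\ge1$ and $L\ge2$ be integers. One can construct, in time polynomial in $2^gKL$, a set $\Omega$ with $|\Omega|\le2^g(2KL)^4$ and functions $\chi_{i,j}:\Omega\to\{\pm1\}$, for $i\in[gK]$ and $j\in[L]$, with the following property. For every word $\phi$ on $[gK]$ and every $\theta\in(0,1]$ there is $\omega:\Omega\to\R_{\ge0}$ such that
\[
\E\,\omega=1,\qquad
(\E\,\omega^q)^{1/q}\le e^{g\theta^2/p},\qquad
\E[\omega\chi_{i,j}]=\frac{\theta}{\sqrt{3K}}\,(\be_\phi)_{i,j}\ \text{ for all }i,j.
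\]
\end{lemma}

\begin{proof}
Take $J$ and $H$ from Lemma~\ref{lem:four} with $D=KL$. Identify $[gK]$ with $[g]\times[K]$, and set
\[
\Omega=J\times\{\pm1\}^g,\qquad\chi_{(l,i),j}(r,\xi)=\xi_l\,H(r)_{i,j}.
\]
The restriction $\phi_l$ of $\phi$ to the $l$-th group has $\|\be_{\phi_l}\|_2=\sqrt K$. Hence $\be_{\phi_l}/\sqrt{3K}=\E[\psi_lH]$ for some $\psi_l:J\to[-1,1]$. Define
\[
\omega(r,\xi)=\prod_{l=1}^g\bigl(1+\theta\,\psi_l(r)\,\xi_l\bigr).
\]
For each fixed $r$ we have $\E_\xi\,\omega=1$, $\E_\xi[\omega\xi_l]=\theta\psi_l(r)$ and $\E_\xi\,\omega^2\le(1+\theta^2)^g$. This gives the first and third claims. For the second, interpolation between $L_1$ and $L_2$ gives $(\E\,\omega^q)^{1/q}\le(\E\,\omega)^{1-2/p}(\E\,\omega^2)^{1/p}$.
\end{proof}

\paragraph{Parameters.}
The following constants depend only on $\alpha_0$:
\[
\kappa=\frac1{16\alpha_0},\qquad\rho=\frac{\kappa^2}{100},\qquad L_0=\frac9{\rho^2},\qquad\eta=\frac1{6L_0},\qquad Q=\text{the least prime}\ge1/\rho .
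\]
The alphabet size $L$ and a number $\beta$ depend on $\delta$:
\begin{itemize}
\item If $\delta>1/(4L_0)$ (\emph{large $\delta$}), let $L=L_0$ and $\beta=1/L$.
\item If $\delta\le1/(4L_0)$ (\emph{small $\delta$}), let $L=\lfloor1/(4\delta)\rfloor$ and $\beta=1-1/L$.
\end{itemize}
In both cases $L\ge L_0$ and $2+1/\delta\le4L+6\le L^2$. Moreover,
\begin{equation}\label{eq:beta}
(1+2\delta)\beta\le
\begin{cases}
2\alpha_0/L&\text{for large }\delta,\\
1-1/(2L)&\text{for small }\delta,
\end{cases}
\end{equation}
and both bounds are less than $1$.

\paragraph{Slots.}
Let $\F$ be the field of size $Q$. Identify the vertices of $G$ with distinct elements of the vector space $\Sigma=\F^{\lceil\log_Qn\rceil}$, and let $C:\Sigma\to[L]^m$ be the code of Lemma~\ref{lem:code}. The slots are the pairs $(u,t)\in\F^k\times[m]$. We also number them from $1$ to $s=Q^km$. For $n\ge\max\{Q,L\}$ we have $|\Sigma|\le n^2$, and hence
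\begin{equation}\label{eq:size}
L^m\le n^{5/\rho},\qquad s\log(2+1/\delta)\le\frac{10\,Q^k}{\rho}\log n .
\end{equation}

Let $u^1,\dots,u^k$ be the standard basis of $\F^k$. A \emph{plane} is a two-dimensional affine subspace $P\subseteq\F^k$. An affine map $F:P\to\Sigma$ is \emph{admissible} if $F(u^i)$ and $F(u^{i'})$ are adjacent vertices of $G$ whenever $i\ne i'$ and $u^i,u^{i'}\in P$. A plane contains at most three basis vectors, and they are affinely independent. Since $G$ has a triangle, every plane has an admissible map. A map $F$ defines the word $\phi_F(u,t)=C(F(u))_t$. Let $h_P(\ba)$ be the maximum of $\ip{\ba}{\be_{\phi_F}}$ over the admissible maps $F$ on $P$.

\paragraph{Tests.}
A \emph{test} is a linear form $T(z_0,\bz)$ in a scalar $z_0$ and a vector $\bz\in\R^{[s]\times[L]}$. Write $\bz_P$ for the part of $\bz$ in the slots $P\times[m]$.
\begin{itemize}
\item The \emph{hard tests} are $z_0$ and, for every plane $P$ and every $\ba\in\cN(P\times[m])$, the form
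\[
(h_P(\ba)+\eta)\,z_0-\ip{\ba}{\bz_P}.
\]
\item There is one \emph{soft test} for each $(i,j)\in[s]\times[L]$. It is $\eta z_0-z_{i,j}$ for large $\delta$, and $z_{i,j}-\frac34z_0$ for small $\delta$.
\end{itemize}
The coefficient vector of every test has $L_1$ norm at most $3$.

\paragraph{Examples.}
Put $A=10^5Q^k/(\rho\eta^2)$, and choose $g,K,\theta$ as follows.
\begin{itemize}
\item If $p<\infty$, let $\theta=\sqrt\nu$, $g=\lfloor p\rfloor$ and $K=\lceil(s+1)/g\rceil$.
\item If $p=\infty$, let $\theta=1$, $K=\lceil A/(\nu\zeta)^2\rceil$ and $g=\lceil(s+1)/K\rceil$.
\end{itemize}
In both cases $gK\ge s+1$ and $g\theta^2/p\le\nu$. Set
\[
\gamma^*=\frac{\theta\eta}{32\,\nu\sqrt K}.
\]
Apply Lemma~\ref{lem:embed}, put $d=|\Omega|$, and identify $\R^d$ with the real functions on $\Omega$. For a test $T$, let $X_T$ be the function obtained from $T$ by substituting $\chi_{s+1,1}$ for $z_0$ and $\chi_{i,j}$ for $z_{i,j}$. Define
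\[
\bx_T=d^{-1/p}\bigl((1-\nu)\gamma^*+X_T/6\bigr).
\]
We have $|X_T|\le3$, and we check below that $\gamma^*\le\zeta\le1/2$. Thus $\bx_T\in\bB_p^d$.

\paragraph{The distribution.}
Let $N_h$ be the number of hard tests. Put $\tau=1/(2N_h+1)$ and $\eps^*=\beta\tau$. To sample from $\cD$, choose a uniformly random soft test $T$ with probability $\tau$, and a uniformly random hard test $T$ otherwise. Output $(\bx_T,+1)$ or $(-\bx_T,-1)$ with equal probability. Each of the two examples of a hard test thus receives mass $\tau$.

\paragraph{Size of the instance.}
By Lemma~\ref{lem:hull} and~\eqref{eq:size}, a plane contributes at most $L^{2Q^2m/\eta^2}\le n^{10Q^2/(\rho\eta^2)}$ tests. It carries $|\Sigma|^3\le n^6$ affine maps, and the number of planes does not depend on $n$. Note also that $s\to\infty$ as $n\to\infty$.

Suppose that $p<\infty$. Then $d=O(\log^4n)$ and $\gamma^*\to0$. For large $n$ we have $pK\le2gK\le4s$, so
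\[
\frac{p}{\nu(\gamma^*)^2}=\frac{1024\,pK}{\eta^2}\le\frac{4096\,s}{\eta^2}.
\]
Suppose that $p=\infty$. Then $\gamma^*$ is a constant, at most $\zeta$. For large $n$ we have $\log d\le g+4\log(2KL)\le2s/K\le\zeta\log n$, so
\[
\frac{\log d}{\nu^2(\gamma^*)^2}=\frac{1024\,K\log d}{\eta^2}\le\frac{2048\,s}{\eta^2}.
\]
In both cases,~\eqref{eq:size} gives $\Lambda\le(A/2)\log n$. The construction takes time $O(n^{B_0})$, and $\eps^*=\Omega(n^{-B_0})$, for some $B_0$ that depends only on $Q,\rho,\eta$ and hence only on $\alpha_0$.

\paragraph{Margins.}
Given $\bw\in\R^d$, put $\omega=d^{1/q}\bw$, $z_0=\E[\omega\chi_{s+1,1}]$ and $z_{i,j}=\E[\omega\chi_{i,j}]$. Then
\begin{equation}\label{eq:key}
\|\bw\|_q=(\E|\omega|^q)^{1/q},\qquad
\ip{\bw}{\bx_T}=(1-\nu)\gamma^*\,\E\,\omega+T(z_0,\bz)/6 .
\end{equation}
These identities are all that we use about the examples.\footnote{To obtain a rational instance, round $\gamma^*$ and the scale $d^{-1/p}$ down, each with relative error at most $\nu/20$. The exponent bound has a factor $2$ to spare. Completeness persists because $(1-\nu/20)(1+2\nu)>e^\nu$. In~\eqref{eq:sound}, only the positive coefficient of $T$ changes.}

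\subsection{Completeness}

Let $v_1,\dots,v_k\in\Sigma$ form a clique. The restriction of the linear map $F(u)=\sum_iu_iv_i$ to any plane is admissible. Let $\phi=\phi_F$ be its word on all $s$ slots. Then $T(1,\be_\phi)\ge\eta$ for every hard test. Exactly a $1/L$ fraction of the entries of $\be_\phi$ are ones. So, in both regimes of $\delta$, we also have $T(1,\be_\phi)\ge\eta$ for all but a $\beta$ fraction of the soft tests.

Extend $\phi$ to $[gK]$ by giving the extra slots the letter $1$. Take $\omega$ from Lemma~\ref{lem:embed}, and put $\bw^*=e^{-\nu}d^{-1/q}\omega$. Since $g\theta^2/p\le\nu$, we have $\bw^*\in\bB_q^d$. For each test with $T(1,\be_\phi)\ge\eta$, identity~\eqref{eq:key} gives
\[
\ip{\bw^*}{\bx_T}\ge e^{-\nu}\Bigl((1-\nu)\gamma^*+\frac{\theta\eta}{6\sqrt{3K}}\Bigr)\ge e^{-\nu}(1+2\nu)\gamma^*>\gamma^* .
\]
Here we used $32/(6\sqrt3)>3$, and $e^\nu<1+2\nu$ on $(0,1]$. Both examples of such a test are classified correctly at margin $\gamma^*$. Hence $\err^\cD_{\gamma^*}(\bw^*)\le\beta\tau=\eps^*$.

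\subsection{Soundness}

Suppose that some $\bw\in\bB_q^d$ has $\err^\cD_{(1-\nu)\gamma^*}(\bw)<(1+2\delta)\eps^*$. We show that $G$ has a $k$-clique.

\subsubsection{From a Halfspace to Local Distributions}

Define $\omega,z_0,\bz$ as in~\eqref{eq:key}. Since $\E\,\omega\le\|\bw\|_q\le1$, every test satisfies
\begin{equation}\label{eq:sound}
\ip{\bw}{\bx_T}\le(1-\nu)\gamma^*+T(z_0,\bz)/6 .
\end{equation}
If $T(z_0,\bz)\le0$, then $\bw$ errs on $(-\bx_T,-1)$ at margin $(1-\nu)\gamma^*$. If $T(z_0,\bz)<0$, it errs on both examples of $T$. The error of $\bw$ is less than $(1+2\delta)\beta\tau$, which is less than $\tau$. It follows that
\begin{itemize}
\item every hard test is positive at $(z_0,\bz)$, and
\item less than a $(1+2\delta)\beta$ fraction of the soft tests are negative at $(z_0,\bz)$.
\end{itemize}
In particular $z_0>0$. The tests are homogeneous, so we rescale to $z_0=1$.

By Lemma~\ref{lem:hull}, each plane $P$ has a distribution $\mu_P$ on its admissible maps such that $\bz_P$ is within $L_\infty$ distance $2\eta$ of $\E_{F\sim\mu_P}\be_{\phi_F}$. For $u\in P$ and $F\sim\mu_P$, let $\mu_{P,u}$ be the law of $F(u)$, and let $\lambda_{P,u,t}$ be the law of $C(F(u))_t$. In this notation,
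\begin{equation}\label{eq:close}
|z_{(u,t),j}-\lambda_{P,u,t}(j)|\le2\eta\qquad\text{for all }u\in P,\ t\in[m],\ j\in[L].
\end{equation}

\begin{lemma}[Consistency]\label{lem:cons}
If $u\in P\cap P'$, then $\|\mu_{P,u}-\mu_{P',u}\|_\infty\le2\rho$ and $|\cp(\mu_{P,u})-\cp(\mu_{P',u})|\le4\rho$.
\end{lemma}

\begin{proof}
Fix $\sigma\in\Sigma$. By the agreement bound of $C$,
\[
\mu_{P,u}(\sigma)\le\E_t\,\lambda_{P,u,t}(C(\sigma)_t)\le\mu_{P,u}(\sigma)+\rho .
\]
By~\eqref{eq:close}, the middle term is within $2\eta$ of $\E_t\,z_{(u,t),C(\sigma)_t}$, which does not depend on $P$. Hence $|\mu_{P,u}(\sigma)-\mu_{P',u}(\sigma)|\le\rho+4\eta\le2\rho$. The second claim follows from $|\cp(\mu)-\cp(\mu')|\le\|\mu-\mu'\|_\infty\|\mu+\mu'\|_1$.
\end{proof}

\subsubsection{Bounding the Collision Probability}

For $u\in\F^k$, let $\cp^*(u)=\min_{P\ni u}\cp(\mu_{P,u})$. The next lemma is our only use of the soft tests.

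\begin{lemma}\label{lem:coll}
$\E_{u\in\F^k}\cp^*(u)\ge\kappa$.
\end{lemma}

\begin{proof}
For each $u$ choose a plane $P$ that attains the minimum, and write $\lambda_i=\lambda_{P,u,t}$ for the slot $i=(u,t)$. The agreement bound of $C$ gives $\E_t\cp(\lambda_{(u,t)})\le\cp^*(u)+\rho$. Since $\rho\le\kappa$, it suffices to show that $\E_i\cp(\lambda_i)\ge2\kappa$.

\emph{Large $\delta$.} Let $n_i$ be the number of letters $j$ with $z_{i,j}>\eta$. These correspond to the negative soft tests, so~\eqref{eq:beta} gives $\E_i\,n_i\le2\alpha_0$. By~\eqref{eq:close}, the other letters have total $\lambda_i$-mass at most $3\eta L=1/2$. Thus $n_i\ge1$, and $\cp(\lambda_i)\ge1/(4n_i)$ by Cauchy--Schwarz. By convexity, $\E_i\cp(\lambda_i)\ge1/(8\alpha_0)=2\kappa$.

\emph{Small $\delta$.} By~\eqref{eq:beta}, at least $s/2$ of the $sL$ pairs $(i,j)$ have $z_{i,j}\ge3/4$. For each of them,~\eqref{eq:close} gives $\lambda_i(j)\ge1/2$. Hence $\E_i\cp(\lambda_i)\ge1/8\ge2\kappa$.
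\end{proof}

\subsubsection{Decoding a Clique}

Two distinct affine maps from a line or a plane to $\Sigma$ agree on at most a $1/Q\le\rho$ fraction of its points. We use this fact twice.

Let $o\in\F^k$ minimize $\cp^*$. We first show that one value at $o$ nearly determines the map on \emph{every} plane through $o$.

\begin{lemma}[Selection]\label{lem:sel}
There is $\sigma\in\Sigma$ such that every plane $P\ni o$ has an admissible map $F_P$ with $F_P(o)=\sigma$ and
\[
\mu_P(F_P)\ge0.8\kappa,\qquad\Pr_{F\sim\mu_P}[F(o)=\sigma,\ F\ne F_P]\le0.1\kappa .
\]
\end{lemma}

\begin{proof}
By the agreement bound for affine maps, $\E_{u\in P}\cp(\mu_{P,u})\le\cp(\mu_P)+\rho$. For $P\ni o$, the choice of $o$ and Lemma~\ref{lem:cons} now give
\begin{equation}\label{eq:chain}
\cp^*(o)-\rho\ \le\ \E_{u\in P}\cp^*(u)-\rho\ \le\ \cp(\mu_P)\ \le\ \cp(\mu_{P,o})\ \le\ \cp^*(o)+4\rho .
\end{equation}
Consequently, for independent $F,F'\sim\mu_P$,
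\begin{equation}\label{eq:inj}
\Pr[F(o)=F'(o),\ F\ne F']=\cp(\mu_{P,o})-\cp(\mu_P)\le5\rho .
\end{equation}

A random point of a random plane through $o$ equals $o$ with probability $Q^{-2}$, and is otherwise uniform on $\F^k\setminus\{o\}$. The average of $\cp^*$ over the latter set is at least $\kappa$, by Lemma~\ref{lem:coll} and the minimality of $o$. Averaging~\eqref{eq:chain} over $P\ni o$ therefore yields
\[
\cp^*(o)\ge(1-Q^{-2})\kappa-5\rho\ge\kappa-6\rho .
\]
Fix one plane $P_0\ni o$, and let $\sigma$ be a most likely value under $\mu_{P_0,o}$. Its probability is at least $\cp(\mu_{P_0,o})\geq\cp^*(o)$. By Lemma~\ref{lem:cons}, every $P\ni o$ has
\[
\pi_P:=\mu_{P,o}(\sigma)\ge\kappa-8\rho\ge0.9\kappa .
\]
Let $F_P$ be a most likely map under $\mu_P$ among those with $F(o)=\sigma$. The event in~\eqref{eq:inj} has probability at least $\pi_P(\pi_P-\mu_P(F_P))$. Hence $\pi_P-\mu_P(F_P)\le5\rho/(0.9\kappa)\le0.1\kappa$, which proves both bounds.
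\end{proof}

\begin{lemma}[Agreement]\label{lem:agree}
If the planes $P$ and $P'$ both contain $o$, then $F_P$ and $F_{P'}$ agree on $P\cap P'$.
\end{lemma}

\begin{proof}
They agree at $o$. Let $Y\subseteq P\cap P'$ be a line through $o$. For every $u\in Y$, Lemmas~\ref{lem:cons} and~\ref{lem:sel} give
\[
\Pr_{F\sim\mu_{P'}}[F(u)=F_P(u)]\ge\mu_{P,u}(F_P(u))-2\rho\ge0.8\kappa-2\rho .
\]
Averaging over $u\in Y$ and using the agreement bound for affine maps, we get
\[
\Pr_{F\sim\mu_{P'}}\bigl[F|_Y=F_P|_Y\bigr]\ge0.8\kappa-3\rho>0.1\kappa .
\]
Every map in this event has $F(o)=\sigma$. By Lemma~\ref{lem:sel} applied to $P'$, the event must contain $F_{P'}$. So $F_{P'}|_Y=F_P|_Y$.
\end{proof}

For $i\in[k]$, let $v_i=F_P(u^i)$, where $P$ is any plane containing $o$ and $u^i$. By Lemma~\ref{lem:agree}, the choice of $P$ does not matter. For $i\ne i'$, some plane $P$ contains $o$, $u^i$ and $u^{i'}$. Since $F_P$ is admissible, $v_i$ and $v_{i'}$ are adjacent vertices. Thus $v_1,\dots,v_k$ form a clique, and Theorem~\ref{thm:red} is proved.

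\section{Conclusions and Open Problems}\label{sec:open}

Under Hypothesis~\ref{hyp}, proper robust agnostic learning of halfspaces has exponent $\Theta(\Lambda)$, for bounded approximation ratio and a fixed, sufficiently large polynomial dependence on $1/\eps$. Our argument leaves the following questions.
\begin{itemize}
\item The hard instances use a very small $\eps$, and the constant $c$ in Theorem~\ref{thm:main} depends on $b$. Which assumptions give a tight bound when $\eps$ is a constant?
\item The constant $c$ also depends on $\alpha_0$, through the value of $k$ supplied by the hypothesis. Can this dependence be determined from $\FPT\ne\Wone$ alone?
\item The lower bound follows from Hypothesis~\ref{hyp} and implies $\FPT\ne\WP$. Is it equivalent to a standard parameterized separation?
\end{itemize}

\appendix

\section{On the Necessity of a Parameterized Assumption}\label{app}

The following observation shows that deriving Theorem~\ref{thm:main} from an assumption such as $\mathrm{NP}\ne\mathrm{RP}$ would also derive $\FPT\ne\WP$ from it.

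\begin{proposition}
If $\FPT=\WP$, then there is $b$ such that, for all $c>0$ and all $p,\nu,\delta$, there is a proper $\nu$-robust $(1+\delta)$-agnostic learner for $L_p$-$\gamma$-margin halfspaces with running time $2^{c\Lambda}\poly(d)\,\eps^{-b}$.
\end{proposition}

\begin{proof}
If $\FPT=\WP$, then satisfiability of a circuit $\Psi$ with $N$ inputs can be decided in time $2^{o(N)}|\Psi|^{O(1)}$~\cite{ADF95,FG06}. In the proof of Theorem~\ref{thm:alg}, use this algorithm in place of exhaustive search. Binary search on the empirical error, followed by fixing the input bits one at a time, finds the best output of $\Phi$ with $O(N+\log|S|)$ satisfiability calls. For fixed $p,\nu,\delta$, the circuits have $N=O(\Lambda)$ inputs and size $\poly(d/(\eps\gamma))$, of absolute degree. The factors $2^{o(N)}$ and $\poly(1/\gamma)$ are together $O(2^{c\Lambda})$.
\end{proof}

\end{document}
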